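\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Block shuffling calibrates every point cloud statistic\\ of dependent and quasi-periodic signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The threshold of a change point detector for a dependent signal is often set by cutting the signal into blocks and shuffling them. Justifications of this procedure rest on a limit law for the particular statistic, which is rarely available for Wasserstein distances between continuous point clouds. We prove that no limit law is needed. If the law of a stationary signal has the same null sets as the product of the laws of its past and its future, then adjacent blocks, viewed up to cyclic rotation, are asymptotically independent in total variation. No observations are discarded between the blocks. Shuffling therefore has asymptotically exact level, uniformly over all statistics of these loops, including Wasserstein scans of every order and dimension. For hidden Markov signals of length $n$ with transition densities bounded above and below, blocks much longer than $n^{1/3}$ suffice. For point clouds of noisy quasi-periodic signals with unknown Diophantine frequencies, which need not mix at all, blocks much longer than $n^{1/2}$ suffice, uniformly in the phase noise. We also show that shuffling a growing number $o(\sqrt n)$ of randomly cut pieces of a hidden Markov signal asymptotically preserves its entire law. All three exponents are sharp.
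\end{abstract}

\section{Introduction}

Heart beats, tremor and neuronal spiking repeat themselves approximately, and a loss of the rhythm is often the event that a monitoring system has to report. Shvetsov, Buzun and Dylov~\cite{SBD} proposed an unsupervised detector for such signals. It turns the signal into a point cloud by the sliding window embedding~\cite{PH}, computes the Wasserstein distance between neighboring stretches of the cloud, and compares the largest distance with a threshold obtained by resampling blocks. The detector is useful only if that threshold controls false alarms.

We study the following problem. One observes $X_1,\dots,X_n$ in a standard Borel space $E$ and tests
\[
\begin{gathered}
\mathcal H_0:\ \text{one stationary or quasi-periodic regime generates the whole signal},\\
\mathcal H_1:\ \text{the regime changes at an unknown time } \tau^*.
\end{gathered}
\]
The waveform, the frequencies and the noise law are unknown. For which statistics, and for which block lengths, does shuffling give the prescribed probability of a false alarm?

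Block resampling goes back to K\"unsch~\cite{Kunsch}, and random block lengths to Politis and Romano~\cite{PR}. Kirch~\cite{Kirch} justified block permutation for CUSUM-type statistics of linear processes by showing that the original and the permuted statistics have the same limit. Chen~\cite{Chen} developed circular block permutation for graph-based scans and derived the limit of the permutation distribution. Romano and Tirlea~\cite{RT} treated studentized autocorrelations under ordinary permutation. For an arbitrary statistic, exactness holds if the blocks are assumed to be exchangeable, as in~\cite{KS}, but adjacent blocks of a dependent signal usually are not. A recent survey is~\cite{Song}. For absolutely regular signals one can enforce approximate independence by discarding a gap after each block~\cite{Yu}. This changes the test, and it does nothing for a quasi-periodic signal, whose phase survives every gap.

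The route through limit laws is especially difficult for Wasserstein distances. Sommerfeld and Munk~\cite{SM} found the null law on finite spaces. Feng and Mordant~\cite{FM} recently found it for the one-sample quadratic cost of independent uniform points on the torus in dimensions two to four. The Gaussian approximation in~\cite{SBD} also concerns independent samples. Its bound contains the expected supremum of a Gaussian process over the dual potentials, which is already infinite for $W_1$ and the uniform law on a three-dimensional cube.

We remove the statistic from the problem. We show that suitable summaries of the blocks are themselves close to independent and identically distributed (i.i.d.) in total variation, so that everything computed from them is calibrated at once. Theorem~\ref{th:loops} does this for stationary signals under a condition on null sets, with no moments and no mixing rate. Theorem~\ref{th:markov} finds the critical block length for hidden Markov signals. Theorem~\ref{th:qp} finds it for quasi-periodic signals. Theorem~\ref{th:cuts} compares the law of the whole shuffled signal with that of the original. To our knowledge, these are the first validity results for block shuffling that are uniform over statistics and require neither gaps nor exchangeable blocks.

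\section{Methodology}

\subsection{Blocks: form loops and point clouds}

Let $n=K\ell$ and cut the signal into blocks $B_j=(X_{(j-1)\ell+1},\dots,X_{j\ell})$, $j\le K$. We use two summaries of a block.

The \emph{loop} $L_j$ is $B_j$ up to cyclic rotation. It forgets only where the block starts. It determines the empirical measure of the block. It also determines the cloud of all $\ell$ sliding window vectors
\[
SW(t)=[X_t,X_{t+s},\dots,X_{t+Ms}],
\]
when the indices are read cyclically inside the block.

For a fixed $m$ dividing $\ell$, split $B_j$ into $\ell/m$ consecutive \emph{frames} of length $m$. The \emph{cloud} $\mathcal C_j$ is the multiset of these frames. It determines all sliding window vectors that fit inside a frame. For $m=1$ it is the empirical measure of the block.

\subsection{Shuffling: get the threshold}

Let $Y=(Y_1,\dots,Y_K)$ be the loops or the clouds, and let $T$ be any real measurable function of them. The main example is the Wasserstein scan
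\begin{equation}\label{eq:scan}
T=\max_{\tau\in\ell\Z\cap[h,n-h]}W_p^p\big(\mu_l(\tau),\mu_r(\tau)\big),\qquad h\in\ell\Z .
\end{equation}
Here $\mu_l(\tau)$ and $\mu_r(\tau)$ are the empirical measures of the sliding window vectors of the $h/\ell$ blocks before and after $\tau$. The vectors may first be projected on principal components fitted to the data.

Draw independent uniform permutations $\pi_1,\dots,\pi_R$. Put $T_0=T(Y)$ and $T_b=T(Y_{\pi_b(1)},\dots,Y_{\pi_b(K)})$. With an independent uniform $\upsilon\in[0,1]$ to break ties, the p-value is
\[
\mathsf p=\frac{\#\{b\ge1:T_b>T_0\}+\upsilon\,\#\{b\ge0:T_b=T_0\}}{R+1}.
\]
If the $Y_j$ are i.i.d., then $T_0,\dots,T_R$ are exchangeable and $\mathsf p$ is uniform on $[0,1]$; see~\cite{HG}. Hence, for any signal,
\begin{equation}\label{eq:level}
\sup_{T,R,\alpha}\big|\P(\mathsf p\le\alpha)-\alpha\big|\ \le\ \Delta(Y):=\inf_\mu\TV\big(\Law(Y),\mu^{\otimes K}\big).
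\end{equation}
It remains to bound $\Delta$. Below, $C$ denotes constants that may change from line to line.

\begin{remark}\label{rem:rotate}
Rotate each block once, independently and uniformly. The law of a rotated block given the data depends only on its loop, so every bound on $\Delta$ for loops also holds for the rotated blocks. After this step, \eqref{eq:level} covers every statistic of the concatenated signal, including a scan over all $\tau$ with windows that cross block boundaries. Statistics of the empirical measures of the blocks are unaffected by rotation, so for them our results concern the ordinary block permutation test.
\end{remark}

\subsection{Stationary signals: hide the seam}

Let $P$ be the law of a stationary signal $(X_t)_{t\in\Z}$. Let $P_-$, $P_+$ and $P_\ell$ be the laws of $(X_t)_{t\le0}$, $(X_t)_{t\ge1}$ and $(X_1,\dots,X_\ell)$. Call the signal \emph{quasi-independent} if
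\[
P\quad\text{and}\quad Q:=P_-\otimes P_+\quad\text{have the same null sets}.
\]
This is a form of the local product structure familiar in ergodic theory. We need one classical fact, which underlies shift coupling~\cite{Thor}.

\begin{lemma}\label{lem:hide}
Let $P$ be ergodic and let $x$ have a law $P'\ll P$. Let $r$ be uniform on $\{0,\dots,\ell\}$ and independent of $x$. Then
\[
\TV\big(\Law(x_{1-r},\dots,x_{\ell-r}),P_\ell\big)\to0\qquad\text{as }\ell\to\infty.
\]
\end{lemma}

\begin{proof}
Let $\vartheta$ be the left shift and $w=dP'/dP$. The sequence $\vartheta^{-r}x$ has density $(\ell+1)^{-1}\sum_{i=0}^\ell w\circ\vartheta^i$ with respect to $P$. It tends to $1$ in $L^1(P)$ by the mean ergodic theorem.
\end{proof}

\begin{theorem}\label{th:loops}
For every quasi-independent stationary signal there is a sequence $\beta_\ell\to0$ such that, for all $K$,
\[
\Delta(L_1,\dots,L_K)\le K\beta_\ell .
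\]
\end{theorem}

\begin{remark}
Every stationary Markov chain of finite order with a strictly positive transition density is quasi-independent, because the conditional laws of its future are all equivalent. So is every Gaussian signal with finite mutual information between past and future, by the Feldman--H\'ajek dichotomy. This includes ARMA signals without roots on the unit circle~\cite{IR}. The property passes to independent pairs of signals and to coordinatewise functions. It therefore holds for $X_t=G(\phi_t,\xi_t)$, where $G$ is any measurable function, $\phi$ is a stationary phase with nondegenerate Gaussian increments on a torus, and $\xi$ is an independent noise of one of the kinds above.
\end{remark}

\begin{proof}
First, $P$ is ergodic. Approximating an invariant event $A$ by cylinders and shifting them shows that it agrees $P$-almost surely both with an event $A_-$ of the past and with an event $A_+$ of the future. Then $0=Q(A_-\triangle A_+)=2P(A)(1-P(A))$.

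Let $P^y$ be the law of the future given the past $y$, and $P^y_\ell$ the law of its first $\ell$ letters. Since $P\ll Q$, we have $P^y\ll P_+$ for almost every $y$. Fix such a $y$ and draw $r$ uniformly from $\{0,\dots,\ell\}$. Given $r$, draw independent words $U\sim P^y_r$ and $V\sim P_{\ell-r}$. We claim that their two concatenations satisfy
\begin{equation}\label{eq:UV}
\TV(\Law(VU),P_\ell)\to0,\qquad \TV(\Law(UV),P^y_\ell)\to0.
\end{equation}

The first limit is Lemma~\ref{lem:hide} with $P'=P_-\otimes P^y\ll Q\ll P$ and with $\ell-r$ in place of $r$.

For the second, suppose at first that $\varphi=dP^y/dP_+$ is bounded and depends on the first $i$ letters. Given $r\ge i$, the law of $UV$ is $\varphi\cdot(P_r\otimes P_{\ell-r})$. Also $P^y_\ell=\varphi P_\ell$ for $\ell\ge i$. Thus
\[
\TV(\Law(UV),P^y_\ell)\le\|\varphi\|_\infty\TV\Big(\frac1{\ell+1}\sum_{r=0}^\ell P_r\otimes P_{\ell-r},\,P_\ell\Big)+\frac{i(1+\|\varphi\|_\infty)}{\ell+1}.
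\]
This tends to zero by Lemma~\ref{lem:hide} with $P'=Q$. A general $\varphi$ is within $\eps$ in $L^1(P_+)$ of a probability density of this kind. The replacement moves each of the two laws by at most $\eps$, uniformly in $\ell$. This proves~\eqref{eq:UV}.

The words $UV$ and $VU$ have the same loop. Therefore $\TV(\Law(L_1\mid y),\Law(L_1))\to0$ for almost every $y$, and its mean $\beta_\ell$ tends to zero. By stationarity,
\[
\TV\big(\Law(L_1,\dots,L_j),\ \Law(L_1,\dots,L_{j-1})\otimes\Law(L_1)\big)\le\beta_\ell .
\]
Summing over $j$ gives the statement.
\end{proof}

\subsection{Hidden Markov signals: find the block length}

Suppose that $X_t=G(Z_t)$, where $G$ is measurable and $Z$ is a stationary Markov chain on a standard Borel space with invariant law $\gamma$. Assume that its transition density $q$ with respect to $\gamma$ satisfies
\begin{equation}\label{eq:doeblin}
\lambda^{-1}\le q\le\lambda\qquad\text{for some }\lambda\ge2 .
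\end{equation}
Independent observation noise can be included in $Z$ without changing $\lambda$. Put $\rho=1-1/\lambda$. We have $q=\lambda^{-1}+\rho\tilde q$, where $\tilde q$ is another transition density preserving $\gamma$. So the transition operator contracts centered functions by the factor $\rho$, both in $L^2(\gamma)$ and in $L^\infty(\gamma)$. In particular, the $g$-step densities satisfy
\begin{equation}\label{eq:qg}
q_g\le1+\lambda\rho^{g-1},\qquad g\ge1 .
\end{equation}

For a probability density $a$ with respect to $\gamma$, let $\E_a$ refer to the chain $(Z_1,\dots,Z_\ell)$ started from $Z_1\sim a\gamma$. Let $L$ be its loop.

\begin{lemma}\label{lem:ends}
Let $\ell\ge2$ and $\lambda^{-1}\le a\le\lambda$. Let $\psi\in L^2(\gamma\otimes\gamma)$ satisfy $\iint\psi(e,s)a(s)\,\gamma(de)\gamma(ds)=0$. Then, with $C=C(\lambda)$,
\[
\E_a\big(\E_a[\psi(Z_\ell,Z_1)\mid L]\big)^2\le C\|\psi\|_2^2/\ell .
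\]
\end{lemma}

\begin{proof}
Put $w(e,s)=a(s)/q(e,s)\in[\lambda^{-2},\lambda^2]$ and read indices modulo $\ell$. The density of the block is $w(z_\ell,z_1)\prod_{i=1}^\ell q(z_i,z_{i+1})$. The product is invariant under rotation, so
\[
\E_a[\psi(Z_\ell,Z_1)\mid L]=\frac{\sum_{i=1}^\ell(\psi w)(Z_i,Z_{i+1})}{\sum_{i=1}^\ell w(Z_i,Z_{i+1})}.
\]
The denominator is at least $\ell/\lambda^2$. At the cost of a factor $\lambda$, we may bound the second moment of the numerator under the stationary law. Each term then has second moment at most $C\|\psi\|_2^2$. The terms with $i<\ell$ are centered by the assumption on $\psi$, and two of them, $i<j<\ell$, have covariance at most $C\rho^{j-i-1}\|\psi\|_2^2$. Hence the numerator has second moment at most $C\ell\|\psi\|_2^2$.
\end{proof}

\begin{theorem}\label{th:markov}
Under~\eqref{eq:doeblin}, with $C$ depending only on $\lambda$,
\[
\Delta(L_1,\dots,L_K)\le C\frac{\sqrt K}{\ell}=C\sqrt{\frac{n}{\ell^3}} .
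\]
\end{theorem}

\begin{remark}
The bound does not depend on the dimension or on $G$. For a fixed number of blocks, the error in the level is $O(1/n)$ for every statistic.
\end{remark}

\begin{proof}
It suffices to treat $X=Z$ and $\ell\ge2$. Put $a_0=1$ and
\[
a_j(z)=\E[q(Z_{j\ell},z)\mid L_1,\dots,L_j]\in[\lambda^{-1},\lambda].
\]
Given $L_1,\dots,L_j$, the block $B_{j+1}$ is the chain started from $a_j\gamma$. We use Lemma~\ref{lem:ends} once on each side of a boundary.

Condition on $L_1,\dots,L_{j-1}$ and take $a=a_{j-1}$ and $\psi(e,s)=q(e,z)-1$. For almost every $z$, this function integrates to zero in $e$. Integrating the resulting bound over $z$ gives
\[
\E\|a_j-1\|_2^2\le C/\ell .
\]
Next, for fixed $a_j$, the conditional law of $L_{j+1}$ has density $\E_1[a_j(Z_1)\mid L]$ with respect to $\Law(L_1)$. The lemma with $a=1$ and $\psi(e,s)=a_j(s)-1$ gives
\[
\E\,\chi^2\big(\Law(L_{j+1}\mid L_1,\dots,L_j)\,\|\,\Law(L_1)\big)\le\frac C\ell\,\E\|a_j-1\|_2^2\le\frac C{\ell^2}.
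\]
Relative entropy is at most $\chi^2$. By its chain rule, the relative entropy of $\Law(L_1,\dots,L_K)$ with respect to $\Law(L_1)^{\otimes K}$ is at most $CK/\ell^2$. Pinsker's inequality finishes the proof.
\end{proof}

\subsection{Quasi-periodic signals: forget the phase}

Now let the phase move on the torus $\T^k=\R^k/\Z^k$ according to
\begin{equation}\label{eq:model}
\phi_t=\phi_0+t\omega+\sigma\eta_t,\qquad 0\le\sigma\le1 .
\end{equation}
Here $\eta$ is a standard Brownian motion in $\R^k$, independent of the arbitrary initial phase $\phi_0$. Given the phases, the $X_t$ are independent with laws $P_{\phi_t}$. The case $k=1$, $\sigma=0$ is the null hypothesis of~\cite{SBD} with independent noise. We assume:
\begin{itemize}
\item[(A)] There are a probability measure $\nu$ and $\eps\in(0,1)$ such that $P_\theta\ge\eps\nu$ for all $\theta$, and $\theta\mapsto dP_\theta/d\nu$ is a $C^\infty$ map from $\T^k$ to $L^2(\nu)$.
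\item[(B)] There are $c,A>0$ such that $\operatorname{dist}(j\cdot\omega,\Z)\ge c|j|^{-A}$ for all $j\in\Z^k\setminus\{0\}$.
\end{itemize}
Almost every $\omega$ satisfies (B). Condition (A) holds for $X_t=f(\phi_t)+\xi_t$ with any smooth waveform $f$ and $\xi_t\sim\mathcal N(0,v)$, $v>0$: take $\nu=\mathcal N(0,2v/3)$.

Given the phases, a cloud is an unordered sample of independent points with different laws. Han and Niles-Weed~\cite{HNW} compared such \emph{permutation mixtures} with i.i.d. samples and bounded the effect of changing one law. We must change all the laws at once, and we need a bound in Hellinger distance in order to combine many blocks. Two lemmas provide it.

Finite signed measures on finite multisets form a commutative algebra, in which multiplication is convolution under union. A measure on $j$-tuples is regarded as a measure on multisets of size $j$. Thus $P_1\cdots P_N$ is the law of the unordered sample of independent points with laws $P_1,\dots,P_N$. For a signed measure $b$ on $j$-tuples, let $\|b\|$ be the $L^2(\nu^{\otimes j})$ norm of its density. Call $b$ \emph{degenerate} if this density integrates to zero in each variable. Define
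\[
\|D\|_\Pi^2=\int\Big(\frac{dD}{d\Pi}\Big)^2d\Pi,\qquad H^2(\Pi,\Pi')=\int\big(\sqrt{d\Pi}-\sqrt{d\Pi'}\big)^2 .
\]
Both expressions are jointly convex. Neither increases when its two arguments are multiplied by the same probability measure. For probability measures, $\TV(\Pi,\Pi')\le H(\Pi,\Pi')\le\|\Pi'-\Pi\|_\Pi$.

The first lemma uses the splitting known as the privacy blanket~\cite{BBGN}.

\begin{lemma}\label{lem:blanket}
Let $P_1,\dots,P_N\ge\eps\nu$ be probability measures, let $\Pi=P_1\cdots P_N$, and let $b$ be a degenerate signed measure on $j$-tuples. Then
\[
\|b\,\Pi\|^2_{\nu^j\Pi}\le j!\,(\eps N)^{-j}\|b\|^2 .
\]
\end{lemma}

\begin{proof}
Write $P_t=\eps\nu+(1-\eps)P_t^\circ$ and expand the product. This represents $\Pi$ as a mixture of laws $\nu^I\Pi^\circ$, where $I\sim\operatorname{Bin}(N,\eps)$ and $\Pi^\circ$ is a probability measure. The density of $b\nu^I$ with respect to $\nu^{I+j}$ is the average of the symmetrized density of $b$ over all $j$-element subsets of the points. The terms are orthogonal by degeneracy. By convexity, the left side of the claim is at most $\|b\|^2\,\E\binom{I+j}{j}^{-1}$. Finally, summing the binomial probabilities gives
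\begin{equation}\label{eq:binom}
\E\frac1{(I+1)\cdots(I+j)}=\frac{\P(\operatorname{Bin}(N+j,\eps)\ge j)}{\eps^j(N+1)\cdots(N+j)} .\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{lem:path}
For $t\le N$, let $P_t(u)\ge\eps\nu$, $u\in[0,1]$, be probability measures whose densities are $C^1$ curves in $L^2(\nu)$. Put $g_t=P_t-\nu$, assume $\|g_t\|,\|\dot g_t\|\le A_0$, and define
\[
D_1=\frac d{du}\sum_tg_t,\qquad D_2=\frac d{du}\sum_tg_t\otimes g_t .
\]
Then, with $C=C(\eps,A_0)$,
\[
H\Big(\prod_tP_t(0),\prod_tP_t(1)\Big)\le C\int_0^1\Big(\frac{1+\|D_1\|}{\sqrt N}+\frac{\|D_2\|}N\Big)du .
\]
\end{lemma}

\begin{proof}
We may assume $N\ge4$. By Lemma~\ref{lem:blanket} with $b=g_t$, replacing one factor $P_t$ by $\nu$ moves the product by at most $CN^{-1/2}$ in Hellinger distance. Do this for the last two factors, at $u=0$ and at $u=1$. Omitting these indices from $D_1$ and $D_2$ changes them by at most $C$ in norm, so we omit them from now on.

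It remains to bound the length of the curve $\nu^2\Pi(u)$, where $\Pi=P_1\cdots P_{N-2}$. Let $\Pi_t$ be this product without $P_t$. The identity $\nu^2=P_t(\nu-g_t)+g_t^2$ gives
\[
\nu^2\dot\Pi=\sum_t\dot g_t\,\nu^2\,\Pi_t=D_1\nu\Pi-\tfrac12D_2\Pi+\sum_t\dot g_tg_t^2\,\Pi_t .
\]
The measures $D_1$, $D_2$ and $\dot g_t\otimes g_t\otimes g_t$ are degenerate, and $\nu^2\Pi\ge\eps\nu^3\Pi_t$. Lemma~\ref{lem:blanket} with $j=1,2,3$ therefore yields
\[
\|\nu^2\dot\Pi\|_{\nu^2\Pi}\le C\big(N^{-1/2}\|D_1\|+N^{-1}\|D_2\|+N\cdot N^{-3/2}\big).
\]
The density of $\nu^2\Pi(u)$ with respect to $\nu^N$ is a $C^1$ curve in $L^2$, bounded away from zero. Its square root moves in $L^2$ at speed $\frac12\|\nu^2\dot\Pi\|_{\nu^2\Pi}$. Integration over $u$ proves the claim.
\end{proof}

\begin{theorem}\label{th:qp}
Assume (A) and (B), and fix the frame length $m$. Then
\[
\Delta(\mathcal C_1,\dots,\mathcal C_K)\le C\sqrt{\frac K\ell}=C\frac{\sqrt n}{\ell},
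\]
where $C$ does not depend on $K$, $\ell$, $\phi_0$ or $\sigma\in[0,1]$.
\end{theorem}

\begin{remark}
The test uses neither the frequencies nor their number, and a block need not contain a whole number of cycles. Since $\sigma$ may depend on $n$, the phase may stay coherent for a few samples, for many blocks, or forever.
\end{remark}

\begin{proof}
Let $\Lambda_\theta$ be the law of $\mathcal C_1$ when $\phi_0=\theta$. We will prove that
\begin{equation}\label{eq:forget}
H^2(\Lambda_\theta,\Lambda_{\theta'})\le C/\ell\qquad\text{for all }\theta,\theta' .
\end{equation}
This suffices. The law of $\mathcal C_j$ given the earlier clouds is a mixture of the $\Lambda_\theta$, so its affinity $1-H^2/2$ with $\Lambda_0$ is at least $1-C/\ell$. Integrating out the clouds from last to first, the affinity of their joint law with $\Lambda_0^{\otimes K}$ is at least $1-CK/\ell$.

\emph{Step 1: couple the phases.} We use reflection coupling~\cite{LR} in each coordinate. Write $\theta'=\theta+c_0$ with $c_0\in[0,1)^k$. Let $c_t^i$ be the process $c_0^i-2\sigma\eta_t^i$, stopped at the time $\tau_i$ when it hits $\{0,1\}$. Since $\eta^i_t-2\eta^i_{t\wedge\tau_i}$ is a Brownian motion, $\phi_t+c_t$ follows~\eqref{eq:model} from $\theta'$ when $\phi_t$ starts from $\theta$. The two phases coincide on the torus after time $\bar\tau=\max_i\tau_i$.

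Number the frames by $0\le j<N=\ell/m$ and put $J=\min(N,\lceil\bar\tau/m\rceil)$. The event $\{j<J\}$ is determined by the history $\mathcal F_{jm}$ of $\eta$ up to time $jm$. For $\sigma>0$, the variable $4\sigma^2\tau_i$ is an exit time of standard Brownian motion from the unit interval. Hence
\begin{equation}\label{eq:J}
\E[\sigma^2J]+\E[\sigma^4J^2]\le C,
\end{equation}
and this is trivially true for $\sigma=0$.

\emph{Step 2: interpolate.} Put $\boldsymbol\phi_j=(\phi_{jm+i})_{i=1}^m$ and $\mathbf c_j=(c_{jm+i})_{i=1}^m$. A frame with phases $\mathbf z\in(\T^k)^m$ has the law
\[
\mathbf P(\mathbf z)=P_{z_1}\otimes\dots\otimes P_{z_m}\ge\eps^m\nu^{\otimes m}.
\]
Given $\eta$, apply Lemma~\ref{lem:path}, with reference measure $\nu^{\otimes m}$, to the curves $\mathbf P(\boldsymbol\phi_j+u\mathbf c_j)$ for $j<J$ and to the constant curves $\mathbf P(\boldsymbol\phi_j)$ for $j\ge J$. The products at $u=0$ and $u=1$ are the conditional laws of the two clouds. Each of $D_1,D_2$ has the form
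\[
D=\sum_{j<J}\nabla\Psi(\boldsymbol\phi_j+u\mathbf c_j)\cdot\mathbf c_j ,
\]
where $\Psi$ is a fixed smooth function on $(\T^k)^m$ with values in a Hilbert space. By convexity of $H^2$, the bound~\eqref{eq:forget} follows once we show that $\E\|D\|^2\le C$ uniformly in $u$.

\emph{Step 3: telescope.} Put $\Psi_0(z)=\Psi(z+\omega,\dots,z+m\omega)$. Its Fourier coefficients decay faster than every power. By (B), dividing the nonconstant ones by $e^{2\pi\mathrm i\,mj\cdot\omega}-1$ gives a smooth solution $\Phi$ of
\[
\Phi(z+m\omega)-\Phi(z)=\Psi_0(z)-\int_{\T^k}\Psi_0 .
\]
Let $\Gamma(z,c)=\nabla\Phi(z+uc)\cdot c$ and
\[
r_j=\nabla\Psi(\boldsymbol\phi_j+u\mathbf c_j)\cdot\mathbf c_j-\Gamma(\phi_{jm+m},c_{jm+m})+\Gamma(\phi_{jm},c_{jm}).
\]
Since $\Gamma$ is bounded on $\T^k\times[0,1]^k$, we have $\|D-\sum_{j<J}r_j\|\le C$.

Collect the random increments within a frame in the vector
\[
\zeta_j=\big(\sigma(\eta_{jm+i}-\eta_{jm}),\ c_{jm+i}-c_{jm}\big)_{i=1}^m .
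\]
Given $\mathcal F_{jm}$, it has mean zero, second moment at most $C\sigma^2$, and fourth moment at most $C\sigma^4$. The residual $r_j$ is a smooth function of $(\phi_{jm},c_{jm},\zeta_j)$, with bounded derivatives while the $c_t$ stay in the unit cube. It vanishes at $\zeta_j=0$ by the equation for $\Phi$. Taylor's formula gives $r_j=A_j\zeta_j+O(|\zeta_j|^2)$, where $A_j$ is bounded and $\mathcal F_{jm}$-measurable. Orthogonality of martingale differences gives
\[
\E\Big\|\sum_{j<J}A_j\zeta_j\Big\|^2\le C\sigma^2\,\E J,\qquad
\E\Big(\sum_{j<J}|\zeta_j|^2\Big)^2\le C\sigma^4(\E J^2+\E J).
\]
For the second bound we split each $|\zeta_j|^2$ into its conditional mean and a martingale difference. Both right sides are bounded by~\eqref{eq:J}, so $\E\|D\|^2\le C$.
\end{proof}

\subsection{Random cuts: reproduce the whole signal}

The authors of~\cite{SBD} also aim to show that the resampled scan has asymptotically the distribution of the original one. With random block lengths, the unconditional form of this statement holds for the entire signal, without loops or frames. Cut each of the $n-1$ gaps between observations independently with probability $\delta=\kappa/n$. Let $X^*$ be the concatenation of the pieces in uniformly random order.

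\begin{theorem}\label{th:cuts}
Under~\eqref{eq:doeblin}, for $1\le\kappa\le\sqrt n$ and with $C$ depending only on $\lambda$,
\[
\TV\big(\Law(X^*),\Law(X_1,\dots,X_n)\big)\le C\Big(\frac\kappa{\sqrt n}+\frac1\kappa\Big).
\]
\end{theorem}

\begin{remark}
Let $\kappa\to\infty$ and $\kappa=o(\sqrt n)$. If the conditional law of any statistic $T_n(X^*)$ given the data converges weakly in probability to a nonrandom law, then taking expectations shows that $T_n(X)$ converges to the same law. In other words, this bootstrap is consistent whenever it stabilizes. Theorem~\ref{th:cuts} alone makes no claim about the level of a test.
\end{remark}

\begin{proof}
We may take $X=Z$ and $n\ge2$. We use the second moment method for mixtures~\cite{IS}. Let $S$ be the set of \emph{seams} of $X^*$, that is, the sites $i<n$ at which a piece ends. The probability of a set of cuts depends only on its size. Hence $S$ has the same law as the set of cuts, and given $S$ the original order of the pieces is uniform. Call $(e,s)$ a \emph{link} if $e$ is the last site of a piece and $s$ is the first site of the piece that originally followed it. Given the seams and links, the density of $X^*$ with respect to $P_n$ is
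\[
F(z)=\prod_{\text{links }(e,s)}q(z_e,z_s)\Big/\prod_{i\in S}q(z_i,z_{i+1}).
\]
If $F'$ is an independent copy, with seams $S'$, then $1+\chi^2(\Law(X^*)\|P_n)=\E\int FF'\,dP_n$.

List $S\cup S'$ as $t_1<\dots<t_J$. Put $t_0=0$, $t_{J+1}=n$ and $d_j=t_j-t_{j-1}$. Call a seam $t_j$ \emph{bad} if $t_j\in S\cap S'$, $d_j=1$ or $d_{j+1}=1$, and \emph{good} otherwise. A seam takes part in at most three factors of $F$: its denominator, the link leaving the piece that ends there, and the link entering the next piece. Bound by $\lambda$ every factor of $FF'$ in which a bad seam takes part.

The remaining factors involve only the sites $1$, $n$, and $t,t+1$ for good seams $t$. These sites are distinct. Their joint density under $P_n$ is the product of $q(z_t,z_{t+1})$ over good seams and of multi-step transition densities across the stretches between them. The first product cancels the remaining denominators. By~\eqref{eq:qg}, the stretch ending at a good $t_j$, or at $t_{J+1}$, contributes at most $1+C\rho^{d_j}$.

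What is left is a product of links, integrated against a power of $\gamma$. Each site of a good seam occurs in at most one link, and integrating it out replaces that link by $1$. Only the link $(n,1)$ can survive. It contributes $1$ if it occurs once. It contributes $\iint q^2\,d\gamma\,d\gamma\le\lambda$ on the event $\mathcal E$ that it occurs in both $F$ and $F'$. Charging each bad seam to an index that makes it bad, we obtain
\[
\int FF'\,dP_n\le(1+\lambda\mathbf 1_{\mathcal E})V,\qquad V=\prod_{j=1}^{J+1}(1+v_j),\qquad v_j=C\big(\rho^{d_j}+\mathbf 1\{t_j\in S\cap S'\}\big).
\]

To bound $V$, continue the Bernoulli trials defining $S$ and $S'$ to all positive integers. In the continued sequence the variables $v_j$ are i.i.d., with $b:=\E(1+v_1)^8\le1+C\delta$, and $J+1$ is a bounded stopping time. Put $V_0=\prod_{j\le J}(1+v_j)$. Optional stopping gives $\E[V_0^8b^{-J-1}]\le1$. Since $J$ is binomial with success probability at most $2\delta$, the Cauchy--Schwarz inequality gives
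\[
\E V_0^4\le(\E b^{J+1})^{1/2}\le e^{C(\delta+n\delta^2)} .
\]
The actual last gap $n-t_J$ takes each value below $n$ with probability at most $2\delta$. Thus the last factor of $V$ has fourth moment at most $1+C\delta+C\rho^n\le1+C\delta$. As $\delta\le n\delta^2=\kappa^2/n\le1$, another use of Cauchy--Schwarz gives $\E V^2\le1+C\kappa^2/n$.

Finally, $\P(\mathcal E\mid S,S')\le(|S|+1)^{-1}(|S'|+1)^{-1}$, and $\E(|S|+1)^{-2}\le2/\kappa^2$ by~\eqref{eq:binom}. Hence $\E[V\mathbf 1_{\mathcal E}]\le C/\kappa^2$. Altogether $\chi^2\le C(\kappa^2/n+\kappa^{-2})$, and $\TV\le\sqrt{\chi^2}$.
\end{proof}

\section{Examples}

\subsection{The Wasserstein scan}

By~\eqref{eq:level}, the scan~\eqref{eq:scan} has false alarm probability $\alpha+o(1)$ for every $p$, every dimension and every $h$, in each of three settings:
\begin{itemize}
\item loops of a quasi-independent signal, when $K\beta_\ell\to0$;
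\item loops of a signal satisfying~\eqref{eq:doeblin}, when $\ell/n^{1/3}\to\infty$;
\item clouds of a quasi-periodic signal satisfying (A) and (B), when $\ell/n^{1/2}\to\infty$.
\end{itemize}
Blocks of these lengths leave room for consistency. In the rest of this section, $R$ is fixed and $1/(R+1)\le\alpha<1$.

\begin{proposition}
Suppose that the projected vectors lie in a fixed bounded subset of $\R^d$, that the projection is unchanged by shuffling, and that $h/(\ell\log K)\to\infty$. If $\P(T_0>c)\to1$ for some $c>0$, then $\P(\mathsf p\le\alpha)\to1$.
\end{proposition}

\begin{proof}
Partition the set into $I$ cells of diameter at most $\eps$, and condition on the data. Each half-window of the shuffled signal is a uniform sample of $h/\ell$ blocks without replacement. By Hoeffding's inequality~\cite{Hoeff}, all cell masses in all half-windows are within $\delta$ of the pooled masses, except with probability $2KIe^{-2\delta^2h/\ell}\to0$. On this event, transporting within cells first gives $T_1\le\eps^p+CI\delta$. Since $\eps$ and then $\delta$ are arbitrary, $T_1\to0$ in probability. Hence $\P(\max_{b\ge1}T_b<T_0)\to1$.
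\end{proof}

\subsection{Artificial signals: the exponents are sharp}

Let $\Sigma_j$ be the sum of the observations in block $j$. It is a function both of the loop and of the cloud.

\begin{proposition}\label{prop:sharp}
In (i) and (ii), let $X$ be the stationary symmetric chain on $\{-1,1\}$ with $\E X_tX_{t+1}=1/2$. It satisfies~\eqref{eq:doeblin}.
\begin{itemize}
\item[(i)] If $\ell=o(n^{1/3})$, the statistic $T=\sum_{j<K}\Sigma_j\Sigma_{j+1}$ has false alarm probability tending to $1$.
\item[(ii)] If $\kappa/\sqrt n\to\infty$ and $\kappa\le n$, then $\TV(\Law(X^*),P_n)\to1$.
\item[(iii)] Let $X_t=\cos(2\pi t\omega)+\xi_t$, with $\omega$ satisfying (B) and i.i.d. standard normal $\xi_t$. If $\ell=o(n^{1/2})$ and $|\sin2\pi\ell\omega|\ge1/2$, the statistic $T=|\sum_j\Sigma_je^{-2\pi\mathrm ij\ell\omega}|$ has false alarm probability tending to $1$.
\end{itemize}
\end{proposition}

\begin{proof}
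The chain has covariances $2^{-|s-t|}$. Its fourth cumulant at $a\le b\le c\le d$ is $-2\cdot2^{-(d-a)-(c-b)}$. So the covariance matrix of the products $X_sX_t$ has bounded absolute row sums, and
\begin{equation}\label{eq:quad}
\operatorname{Var}\Big(\sum_{s,t}A_{st}X_sX_t\Big)\le C\sum_{s,t}A_{st}^2 .
\end{equation}

(i) For every fixed order of the blocks, $T$ has variance at most $CK\ell^2$. In the true order its mean is at least $(K-1)/2$. In a random order its conditional mean is nonnegative, with expectation $K^{-1}\sum_{i\ne j}\E\Sigma_i\Sigma_j\le C$. Since $\ell\sqrt K=o(K)$, we get $\P(T_1\ge T_0)\to0$.

(ii) By~\eqref{eq:quad}, $\sum_tX_tX_{t+1}=n/2+O_{\P}(\sqrt n)$. Given the cuts and the order, $\sum_tX_t^*X_{t+1}^*$ has variance $O(n)$. Its conditional mean is $(n-1-|S|)/2$ plus a nonnegative contribution from the seams. That contribution has bounded expectation, because each ordered pair of distinct pieces becomes adjacent with probability $1/(|S|+1)$. The sum is therefore $(n-\kappa)/2+O_{\P}(\sqrt n)$, which separates the two laws.

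(iii) We have $\Sigma_j=a\cos(2\pi j\ell\omega+\theta)+\sqrt\ell\,\xi_j'$ for some $\theta$, with i.i.d. standard normal $\xi_j'$ and $a=|\sin\pi\ell\omega/\sin\pi\omega|\in[1/4,C]$. The partial sums of $e^{-2\pi\mathrm ij\ell\omega}$ and of $e^{-4\pi\mathrm ij\ell\omega}$ are bounded. Hence $T_0=aK/2+O_{\P}(\sqrt{K\ell})$. After a uniform permutation, the cosine part of the sum has mean $O(1)$ and variance $O(K)$, so $T_1=O_{\P}(\sqrt{K\ell})$. Since $\ell=o(K)$, again $\P(T_1\ge T_0)\to0$.
\end{proof}

\begin{remark}
No mixing rate can replace quasi-independence. Let $X_t=(\xi_t,\xi_{t+1})$ with i.i.d. uniform $\xi_t$. This signal is $1$-dependent, yet the empirical measures of two blocks share a coordinate value exactly when the blocks are adjacent. The number of neighboring pairs that share a value has false alarm probability tending to $1$ as $K\to\infty$, whatever $\ell$ is. This is why we cut the raw signal first and embed it afterwards.
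\end{remark}

\subsection{Comparison with earlier guarantees}

Table~\ref{tab} compares the results with the closest earlier guarantees. Our theorems concern shuffling without replacement. They do not cover weighted or with-replacement bootstraps, and they do not identify the limit law of any statistic. The critical lengths are those needed for all statistics at once; a particular statistic may tolerate shorter blocks.

\begin{table}[h]
\centering\small
\caption{Scope of null approximations. The last three block lengths are sharp by Proposition~\ref{prop:sharp}.}\label{tab}
\begin{tabular}{llll}
\toprule
Source & Signal & Statistics & Guarantee\\
\midrule
\cite{SM} & i.i.d., finite space & $W_p$ & limit law\\
\cite{FM} & i.i.d. uniform on $\T^d$, $d=2,3,4$ & one-sample $W_2$ & limit law\\
\cite{Kirch} & linear process & CUSUM type & level\\
Theorem~\ref{th:loops} & quasi-independent & all, of loops & level, $K\beta_\ell\to0$\\
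Theorem~\ref{th:markov} & hidden Markov, \eqref{eq:doeblin} & all, of loops & level, $\ell\gg n^{1/3}$\\
Theorem~\ref{th:qp} & quasi-periodic, (A), (B) & all, of clouds & level, $\ell\gg n^{1/2}$\\
Theorem~\ref{th:cuts} & hidden Markov, \eqref{eq:doeblin} & all & law, $n\gg n/\kappa\gg n^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Block shuffling can be justified without knowing anything about the distribution of the statistic. Adjacent blocks of a quasi-independent signal depend on each other through their ends, and a loop conceals where the ends are. Blocks of a quasi-periodic signal depend on each other through the phase, and a noisy point cloud conceals the phase. In both cases the summaries are asymptotically i.i.d. in total variation. This gives false alarm control for the Wasserstein scan on continuous, dependent data in every dimension, and equally for detectors built on persistence diagrams, similarity graphs or learned features. It remains open whether Theorem~\ref{th:qp} holds with the same rate for serially dependent observation noise.

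\begin{thebibliography}{99}\small
\bibitem{BBGN} B.~Balle, J.~Bell, A.~Gasc\'on and K.~Nissim. The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019.
\bibitem{Chen} H.~Chen. Change-point detection for multivariate and non-Euclidean data with local dependency. arXiv:1903.01598, 2019.
\bibitem{FM} S.~Feng and G.~Mordant. Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597, 2026.
\bibitem{HNW} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
\bibitem{HG} J.~Hemerik and J.~Goeman. Exact testing with random permutations. \emph{TEST}, 27, 2018.
\bibitem{Hoeff} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{IR} I.~A. Ibragimov and Y.~A. Rozanov. \emph{Gaussian Random Processes}. Springer, 1978.
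\bibitem{IS} Y.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{KS} J.~Kang and Y.~A. Seo. DOMIC: provably calibrated detection of dependence-structure change points via density-operator mutual information. arXiv:2609.02787, 2026.
\bibitem{Kirch} C.~Kirch. Block permutation principles for the change analysis of dependent data. \emph{J. Statist. Plann. Inference}, 137, 2007.
\bibitem{Kunsch} H.~R. K\"unsch. The jackknife and the bootstrap for general stationary observations. \emph{Ann. Statist.}, 17, 1989.
\bibitem{LR} T.~Lindvall and L.~C.~G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.}, 14, 1986.
\bibitem{PH} J.~A. Perea and J.~Harer. Sliding windows and persistence: an application of topological methods to signal analysis. \emph{Found. Comput. Math.}, 15, 2015.
\bibitem{PR} D.~N. Politis and J.~P. Romano. The stationary bootstrap. \emph{J. Amer. Statist. Assoc.}, 89, 1994.
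\bibitem{RT} J.~P. Romano and M.~A. Tirlea. Permutation testing for dependence in time series. arXiv:2009.03170, 2020.
\bibitem{SBD} N.~Shvetsov, N.~Buzun and D.~V. Dylov. Unsupervised non-parametric change point detection in quasi-periodic signals. arXiv:2002.02717, 2020.
\bibitem{SM} M.~Sommerfeld and A.~Munk. Inference for empirical Wasserstein distances on finite spaces. \emph{J. R. Stat. Soc. B}, 80, 2018.
\bibitem{Song} H.~Song. Nonparametric change-point analysis: representations, calibration, and localization. arXiv:2611.32158, 2026.
\bibitem{Thor} H.~Thorisson. \emph{Coupling, Stationarity, and Regeneration}. Springer, 2000.
\bibitem{Yu} B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.}, 22, 1994.
\end{thebibliography}

\end{document}
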